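# Constrained Spectral Clustering: A Sharp Generalized Cheeger Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sharp analysis of the spectral method for 2-way constrained clustering. The known guarantee for a must-link graph $G$ and a cannot-link graph $H$ loses a factor inversely proportional to the conductance of $G$. We show that, for every $H$ and every $k\ge2$, the same algorithm loses at most $C_k/\sqrt{2\lambda_k}$, where $\lambda_k$ is the $k$-th normalized eigenvalue of $G$. The constant $C_k=\pi(k-1)+O(k^{-2})$ is explicit and is the best possible for every $k$. As a special case we obtain the improved Cheeger inequality of Kwok et al. with an asymptotically optimal constant.

## 1 Introduction

In constrained clustering one looks for a cut that is light in a graph $G$ of must-link constraints and heavy in a graph $H$ of cannot-link constraints. Cucuringu, Koutis, Chawla, Miller and Peng [CKCMP16] relax this task to the eigenvalue problem $L_Gx=\lambda L_Hx$ and round the solution by a sweep. Their main theorem states that

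$$\frac{x^TL_Gx}{x^TL_Hx}\ \ge\ \frac{\phi(G,K)}{4}\,\phi(G,H), \tag{1}$$

where $\phi(G,H)$ is the optimal cut ratio and $\phi(G,K)$ is the normalized cut value of $G$.

A single sparse cut in $G$ makes (1) weak, so the bound says little when the data has pronounced clusters. Its authors anticipated tighter versions, modeled on the higher-eigenvalue inequality of [KLLGT13]. We prove such a version in its **optimal** form. For every $k\geq 2$,

$$\frac{x^TL_Gx}{x^TL_Hx}\ \ge\ \frac{\sqrt{2\lambda_k}}{C_k}\,\phi(G,H),\qquad C_2=4,\quad C_3\approx6.365,\quad C_4\approx9.453,\quad C_k<\pi k. \tag{2}$$

The inequality has three features: (i) it is achieved by the same sweep, with no assumption on $H$; (ii) the case $k=2$ implies (1), and the case $k=3$ can already be stronger by an unbounded factor; (iii) none of the constants $C_k$ can be lowered.

In particular, if $G$ consists of a bounded number of well-connected clusters, the spectral method is a constant-factor approximation for every set of cannot-link constraints.

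## 2 Problem definition

The input consists of two graphs with positive weights and no loops, on a common set $V$ of $n$ vertices.

**1.** The *must-link graph* $G$ is connected. Its degree vector is $d$, its degree matrix is $D$, and $vol(S)=\sum_{v\in S}d_v$.

**2.** The *cannot-link graph* $H$ has at least one edge.

The Laplacian satisfies $x^TL_Gx=\sum_{uv\in E_G}w_{uv}(x_u-x_v)^2$, and $cut_G(S)$ is the weight of the edges leaving $S$. We let

$$\phi(G,H)=\min_{\emptyset\ne S\subsetneq V}\frac{cut_G(S)}{cut_H(S)},\qquad \lambda(G,H)=\min_{x^TL_Hx>0}\frac{x^TL_Gx}{x^TL_Hx},$$

where a cut ratio with zero denominator is $+\infty$. We write $\phi_x(G,H)$ for the first minimum restricted to the *sweep sets* $\{v:x_v\le t\}$. Thus $\lambda(G,H)\le\phi(G,H)\le\phi_x(G,H)$.

The eigenvalues of $L_Gx=\lambda Dx$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. The *$k$-way expansion* $\rho_k$ is the minimum of $\max_i cut_G(S_i)/vol(S_i)$ over $k$ disjoint nonempty sets. The conductance is $\phi(G)=\rho_2$.

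The *demand graph* $K$ has weights $d_ud_v/vol(V)$. It satisfies $\lambda(G,K)=\lambda_2$ and $\phi(G)\le\phi(G,K)\le2\phi(G)$.

## 3 Re-thinking the sweep

The proof of (1) splits $x$ at zero and compares $(x_u-x_v)^2$ with $|x_u^2-x_v^2|$. We start from a different observation.

> *The weights of the sweep cuts in $G$ control all cannot-link graphs at once.*

Let $x^TL_Hx>0$, and let $t_0<\dots<t_N$ be the distinct entries of $x$. For $1\le i\le N$ put

$$\delta_i=t_i-t_{i-1},\qquad S_i=\{v:x_v\le t_{i-1}\},\qquad c_i=cut_G(S_i)>0 .$$

The length $|x_u-x_v|$ of an edge is the sum of $\delta_i$ over the cuts $S_i$ that it crosses. Hence $x^TL_Hx=\sum_{i,j}\delta_i\delta_jh_{ij}$, where $h_{ij}$ is the weight of the edges of $H$ crossing both $S_i$ and $S_j$. These edges cross every $S_r$ with $r$ between $i$ and $j$, and $cut_H(S_r)\le c_r/\phi_x(G,H)$. Therefore

$$\phi_x(G,H)\cdot x^TL_Hx\ \le\ Q(x):=\sum_{i,j}\delta_i\delta_j\min_{\min(i,j)\le r\le\max(i,j)}c_r . \tag{3}$$

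Call a set of consecutive indices a *run*, and write $\delta(J)=\sum_{i\in J}\delta_i$. Let $\mathcal R(h)$ be the family of maximal runs in $\{i:c_i>h\}$. The minimum in (3) exceeds $h$ exactly when $i$ and $j$ lie in the same member of $\mathcal R(h)$. So

$$Q(x)=\int_0^\infty\sum_{J\in\mathcal R(h)}\delta(J)^2\,dh. \tag{4}$$

The graph $H$ has disappeared, and it remains to compare $Q(x)$ with $x^TL_Gx$.

## 4 Related Work

Inequality (1) also appears in the note of Koutis, Miller and Peng [KMP14]. Fabila Carrasco and Sun [FS25] prove a Cheeger-type bound for the same problem that involves the spectral gap of $H$. Corollary 6.4(b) gives a bound of this kind for every eigenvalue of $H$.

Some dependence on the structure of the input is to be expected, since Trevisan [Tre13] rules out a square-root guarantee for general pairs under the Unique Games Conjecture. Guruswami and Sinop [GS13] exploit the higher generalized eigenvalues of the pair, using the Lasserre hierarchy in place of a sweep.

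More is known when $H=K$. Kwok, Lau, Lee, Oveis Gharan and Trevisan [KLLGT13] prove $\phi(G)=O(k)\lambda_2/\sqrt{\lambda_k}$. Liu [Liu14] records the factor $10\sqrt2\,k$ for their bound and obtains $8\sqrt2\,(k-1)$ on manifolds. Our factor is $C_k/\sqrt2<2.23\,k$. Kwok, Lau and Lee [KLL17] prove $\lambda_2=\Omega(\rho_k\phi(G)/k)$. Theorem 6.1 extends both graph inequalities to arbitrary $H$. The higher-order Cheeger inequalities [LOT14, Li26] concern a different task, that of finding $k$ disjoint sparse cuts.

We borrow several ideas. Testing $\lambda_k$ on functions of the swept vector comes from [KLLGT13]. The substitution $\lambda=1-\cos\theta$, which links a graph to its continuous version, is due to von Below [vB85]. The angle in Section 9 is a scaled Prüfer angle [Prü26]. Our extremal graph $H$ is in the spirit of the spectral maximizers of Koutis and Le [KL19]. The main new ingredient is the potential of Lemmas 9.3 and 9.4, which follows the Prüfer angle through all scales $h$.

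## 5 The algorithm and its one-dimensional model

### 5.1 The algorithm

We keep the 2-way algorithm of [CKCMP16]. It computes a vector $x$ whose Rayleigh quotient is at most $(1+\epsilon)\lambda(G,H)$, and returns the best sweep set. For fixed $\epsilon$ this takes nearly-linear time [KMP14]. The index $k$ appears only in the analysis.

### 5.2 Strings

A *string* is an interval $[0,\ell]$ with a piecewise smooth weight $c$, bounded above and bounded away from zero. We use the following standard facts of Sturm–Liouville theory [Zet05]. The problem

$$-(cy')'=\omega^2cy,\qquad y'(0)=y'(\ell)=0,$$

with $y$ and $cy'$ continuous, has simple eigenvalues $0=\omega_1^2<\omega_2^2<\cdots$. They are the min-max values of $\int cy'^2/\int cy^2$. The $k$-th eigenfunction has exactly $k-1$ zeros. We call $\omega_k\ge0$ the $k$-th *frequency*.

### 5.3 The string of a vector

In the notation of Section 3, let

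$$e_i=\sum_{uv\in E_G\text{ crossing }S_i}w_{uv}|x_u-x_v|,\qquad \ell_i=\frac{c_i\delta_i}{e_i},\qquad s_i=\ell_1+\dots+\ell_i,\quad s_0=0 .$$

The *string of $x$* has length $\ell=s_N$ and weight $c_i$ on $(s_{i-1},s_i)$. The lengths are chosen so that

$$x^TL_Gx=\sum_ie_i\delta_i=\sum_i\frac{c_i\delta_i^2}{\ell_i}. \tag{5}$$

### 5.4 The constants

For $k\ge2$, define $\beta=\beta_k\in(0,\pi/4]$ and $C_k$ by

$$C_k=\frac4{\sin2\beta}=\pi(k-1)+2k(\tan\beta-\beta). \tag{6}$$

On $(0,\pi/4]$ the middle expression decreases from $\infty$ to $4$, and the right one increases to $2k+(k-2)\pi/2\ge4$. So the solution exists and is unique. For $k=2$ it is $\beta=\pi/4$, giving $C_2=4$.

We have $0<\tan\beta-\beta\le\frac13\tan^3\beta$ and $\tan\beta\le\sin2\beta=4/C_k$. It follows that

$$\pi(k-1)<C_k<\pi(k-1)+\frac{1.4\,k}{(k-1)^3}<\pi k .$$

## 6 A sharp generalized Cheeger inequality

Define

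$$\theta_k=\max\{\arccos(1-\lambda_k),\ \rho_k\}.$$

Since $1-\cos\theta\le\theta^2/2$, we have $\theta_k\ge\sqrt{2\lambda_k}$. The following theorem therefore contains (2).

**Theorem 6.1.** *Let $G$ be a connected weighted graph, and let $H$ be any weighted graph on the same $n$ vertices. For every $2\le k\le n$ and every vector $x$ with $x^TL_Hx>0$,*

$$\frac{x^TL_Gx}{x^TL_Hx}\ \ge\ \frac{\theta_k}{C_k}\,\phi_x(G,H).$$

*In particular, the algorithm of Section 5.1 has approximation ratio at most $(1+\epsilon)\min_kC_k/\theta_k$.*

The constant is optimal even for the weaker inequality (2), which does not refer to a rounding method.

**Theorem 6.2.** *For every $k\ge2$ and every $0<C'<C_k$ there are a weighted path $G$ and a graph $H$ with*

$$\lambda(G,H)<\frac{\sqrt{2\lambda_k}}{C'}\,\phi(G,H).$$

To recover (1) with its stated constant, we use the following form of Cheeger's inequality. Bounds of this type with weaker constants appear in [LS88, Mon07].

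**Proposition 6.3.** *Every connected graph satisfies $\sqrt{2\lambda_2}\ge\phi(G,K)$. Hence the case $k=2$ of Theorem 6.1 implies (1).*

We prove Theorem 6.1 in Section 9 and the other two statements in Section 10.

**Corollary 6.4.** *Let $2\le k\le n$.*

*(a) We have $\phi(G)\le\phi(G,K)\le C_k\lambda_2/\sqrt{2\lambda_k}$.*

*(b) Suppose that each vertex has degree in $H$ at least its degree in $G$. If the $k$-th normalized eigenvalue $\lambda_k(H)$ is positive, then $\phi(G,H)\le C_k\sqrt{\lambda(G,H)/(2\lambda_k(H))}$.*

**Proof.** For (a), take $H=K$. For (b), we have $L_G\succeq\lambda(G,H)L_H$ and $D\preceq D_H$. The min-max principle gives $\lambda_k\ge\lambda(G,H)\lambda_k(H)$, which we substitute into (2). $\square$

## 7 Examples

**Clustered data.** Suppose that $V$ splits into $k-1$ parts, each inducing a graph with second normalized eigenvalue at least $\gamma>0$. Suppose also that every vertex has at least half of its degree inside its part. Comparing $G$ with the disjoint union of the parts gives $\lambda_k\ge\gamma/2$. The loss in Theorem 6.1 is then at most $C_k/\sqrt\gamma$, for every $H$. For $k\ge3$, the loss $4/\phi(G,K)$ in (1) tends to infinity as the edges between the parts become lighter.

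**The path.** Let $G$ be the unweighted path and let $H$ be a unit edge joining its ends. Then $\phi(G,H)=1$, $\lambda(G,H)=1/(n-1)$ and $\arccos(1-\lambda_k)=\pi(k-1)/(n-1)$. On this one instance, Theorem 6.1 is tight within a factor $1+O(k^{-3})$ for all $k$ simultaneously.

**Standard clustering.** We show that, for $k\ge3$, the constant in Corollary 6.4(a) cannot be replaced by one below $\pi(k-2)$, even in the bound on $\phi(G)$. So it is asymptotically optimal.

Take a path with $N\ge k$ unit edges. Attach a pendant edge of weight $M$ at one end and one of weight $M^2$ at the other, and let $M\to\infty$. The normalized adjacency matrix converges to the direct sum of two single edges and one half of the adjacency matrix of a path on $N-1$ vertices. Thus $\lambda_k\to1-\cos((k-2)\pi/N)$.

For large $M$, a set with at most half of the volume either cuts the heaviest edge or has volume at most $2M+2N$. So $\phi(G)\ge1/(2M+2N)$. Next, consider the vector that equals $1$ on the first pendant edge, equals $0$ on the second, and is linear in between. It gives $\lambda_2=\lambda(G,K)\le(1+o(1))/(2MN)$. Hence

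$$\liminf_{M\to\infty}\frac{\phi(G)\sqrt{2\lambda_k}}{\lambda_2}\ge2N\sin\frac{(k-2)\pi}{2N},$$

and the right side tends to $\pi(k-2)$ as $N\to\infty$.

## 8 Final Remarks

The quality of the generalized spectral method is governed by the whole spectrum of the must-link graph. A few sparse cuts in $G$ do little harm, whatever the cannot-link constraints are, and $C_k$ is the exact constant in this trade-off.

Two constants remain undetermined. For $H=K$ and $k\ge3$, we have only placed the best constant between $\pi(k-2)$ and $C_k$. We also do not claim that $C_k$ is optimal in the bound that uses $\rho_k$ alone.

## 9 Proof of the Sharp Generalized Cheeger Inequality

Fix $k$, and write $C=C_k$ and $\beta=\beta_k$. The first two lemmas show that the string of $x$ has $\omega_k\ge\theta_k$. The last two bound $Q(x)$ in terms of $\omega_k$.

**Lemma 9.1.** *Let $0<\theta<\pi$, and let $\psi$ be Lipschitz on $[0,1]$ with $\psi(0)=a$ and $\psi(1)=b$. Then*

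$$(a-b)^2-(1-\cos\theta)(a^2+b^2)\le\frac{\sin\theta}\theta\int_0^1(\psi'^2-\theta^2\psi^2).$$

**Proof.** Write $\psi=\psi_0+\psi_1$, where

$$\psi_0(\tau)=\frac{a\sin(\theta(1-\tau))+b\sin(\theta\tau)}{\sin\theta}.$$

Then $\psi_0''=-\theta^2\psi_0$ and $\psi_1$ vanishes at both ends, so the cross term in the integral is zero. The term of $\psi_1$ is nonnegative, by Wirtinger's inequality $\int\psi_1'^2\ge\pi^2\int\psi_1^2$. The term of $\psi_0$ equals

$$[\psi_0\psi_0']_0^1=\frac\theta{\sin\theta}\big((a^2+b^2)\cos\theta-2ab\big).\qquad\square$$

**Lemma 9.2.** *The string of $x$ satisfies $\omega_k\ge\theta_k$.*

**Proof.** Since $\theta_k\le\pi$, we may assume $\omega_k<\pi$. It suffices to show that $\theta_k\le\theta$ for every $\theta\in(\omega_k,\pi)$.

Let $\sigma:[t_0,t_N]\to[0,\ell]$ be the piecewise linear map with $\sigma(t_i)=s_i$. Its slope on $(t_{i-1},t_i)$ is $c_i/e_i$. Given a Lipschitz function $y$ on the string, put $Y=y\circ\sigma$ and $f_v=Y(x_v)$. We claim that

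$$f^TL_Gf-(1-\cos\theta)f^TDf\ \le\ \frac{\sin\theta}\theta\int_0^\ell c\,(y'^2-\theta^2y^2)\,ds. \tag{7}$$

The left side equals

$$\sum_{uv\in E_G}w_{uv}\big[(f_u-f_v)^2-(1-\cos\theta)(f_u^2+f_v^2)\big].$$

If $x_u=x_v$, the bracket is at most zero. If $x_u<x_v$, apply Lemma 9.1 to $\psi(\tau)=Y(x_u+\tau(x_v-x_u))$. The bracket is then at most

$$\frac{\sin\theta}\theta\int_{x_u}^{x_v}\Big(|x_u-x_v|\,Y'^2-\frac{\theta^2Y^2}{|x_u-x_v|}\Big)dt .$$

Summing over the edges bounds the left side of (7) by

$$\frac{\sin\theta}\theta\sum_i\int_{t_{i-1}}^{t_i}(e_iY'^2-\theta^2m_iY^2)\,dt,\qquad\text{where } m_i=\sum_{uv\in E_G\text{ crossing }S_i}\frac{w_{uv}}{|x_u-x_v|}.$$

By Cauchy–Schwarz, $m_i\ge c_i^2/e_i$. Under the substitution $s=\sigma(t)$ we have $e_iY'^2dt=c_iy'^2ds$ and $(c_i^2/e_i)Y^2dt=c_iy^2ds$. This proves (7).

The right side of (7) is negative for every nonzero $y$ in the span of the first $k$ eigenfunctions. So the linear map $y\mapsto f$ is injective on this span. On its $k$-dimensional image, every nonzero $f$ satisfies $f^TL_Gf<(1-\cos\theta)f^TDf$. Hence $\lambda_k<1-\cos\theta$, that is, $\arccos(1-\lambda_k)<\theta$.

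Finally, the zeros of the $k$-th eigenfunction divide the string into $k$ intervals. Let $y_j$ be its restriction to the $j$-th interval, extended by zero. Integration by parts gives $\int cy_j'^2=\omega_k^2\int cy_j^2$. By (7), the corresponding vectors $f_j$ are nonzero and satisfy $f_j^TL_Gf_j\le\frac12\theta^2f_j^TDf_j$. Their supports are disjoint.

The standard Cheeger argument shows that the support of any $f\ne0$ contains a nonempty set $S$ with $cut_G(S)/vol(S)\le\sqrt{2f^TL_Gf/f^TDf}$; see [LOT14]. Applying this to each $f_j$ gives $\rho_k\le\theta$. $\square$

We next construct the potential. Let $A=(k-\frac12)\pi$ and $F(z)=z-z^2/C$. The function $F$ is nonnegative on $[0,C]$, increases on $[0,C/2]$, and satisfies $F(z)=F(C-z)$.

**Lemma 9.3.** *There is a continuously differentiable function $P$ on $[\pi/2,A]$, with $P'\ge1$, such that $q(\alpha)=P'(\alpha)\sin\alpha\cos\alpha$ satisfies*

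$$q(\alpha_2)-q(\alpha_1)\le F\big(P(\alpha_2)-P(\alpha_1)\big)\qquad\text{for all }\alpha_1\le\alpha_2 .$$

**Proof.** Mark the points $\pi,2\pi,\dots,(k-1)\pi$ and the two endpoints $\pi/2$ and $A$. Marked points are at least $\pi/2\ge2\beta$ apart. Let $\Delta(\alpha)$ be the distance from $\alpha$ to the nearest marked point, and define

$$P(\pi/2)=0,\qquad P'(\alpha)=\sec^2\big((\beta-\Delta(\alpha))_+\big).$$

The marked points have $2k$ one-sided neighborhoods of length $\beta$. Each contributes $\tan\beta-\beta$ to $\int(P'-1)$. So $P(A)=C$, by (6).

*A local estimate.* For $0\le r\le\pi/4$ let

$$p(r)=\int_0^r\sec^2\big((\beta-t)_+\big)dt,\qquad g(r)=p'(r)\sin r\cos r .$$

Then $g$ is continuous, $g(0)=0$ and $g(\pi/4)=\frac12$. We claim that for $r\neq\beta$,

$$0\le g'(r)\le\Big(1-\frac{4p(r)}C\Big)p'(r). \tag{8}$$

For $r<\beta$, using $2/C=\sin\beta\cos\beta$, we compute

$$p(r)=\tan\beta-\tan(\beta-r)=\frac{\sin r}{\cos\beta\cos(\beta-r)},\qquad 1-\frac{2p(r)}C=\frac{\cos\beta\cos r}{\cos(\beta-r)} .$$

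Multiplying gives $g=p\,(1-2p/C)$, so the second inequality in (8) is an equality. The first holds because $1-4p/C\ge1-\sin2\beta\tan\beta=\cos2\beta\ge0$.

For $r>\beta$ we have $p(r)=\tan\beta+r-\beta$ and $p'(r)=1$. Then

$$0\le g'(r)=\cos2r\le\cos2\beta-(r-\beta)\sin2\beta=1-\frac{4p(r)}C .$$

This proves (8).

Extend $p$ and $g$ to odd functions on $[-\pi/4,\pi/4]$. Let $r_1\le r_2$ and $z=p(r_2)-p(r_1)$. The integral of $|t|$ over an interval of length $z$ is at least $z^2/4$. So integrating (8) gives

$$g(r_2)-g(r_1)\le z-\frac4C\int_{p(r_1)}^{p(r_2)}|t|\,dt\le F(z). \tag{9}$$

*The shape of $q$.* For $1\le j\le k-1$ let $I_j=[j\pi-\frac\pi4,j\pi+\frac\pi4]$. On $I_j$ we have

$$q(j\pi+r)=g(r),\qquad P(j\pi+r)=P(j\pi)+p(r),$$

so $q$ rises from $-\frac12$ to $\frac12$. Near the endpoints, for $0\le r\le\pi/4$, we have

$$q(\tfrac\pi2+r)=-g(r),\quad P(\tfrac\pi2+r)=p(r),\qquad q(A-r)=g(r),\quad P(A-r)=C-p(r).$$

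Between $I_j$ and $I_{j+1}$ we have $q(\alpha)=\frac12\sin2\alpha$. Thus $|q|\le\frac12$ everywhere, and $q$ is nonincreasing on each component of the complement of $\bigcup_jI_j$.

Now let $Z=P(\alpha_2)-P(\alpha_1)\in[0,C]$.

*Case $Z\le C/2$.* If $[\alpha_1,\alpha_2]$ meets no $I_j$, then $q(\alpha_2)-q(\alpha_1)\le0\le F(Z)$. Otherwise let $[\alpha_1',\alpha_2']$ be its intersection with the last $I_j$ that it meets. Then $q(\alpha_2)\le q(\alpha_2')$. Also $q(\alpha_1')\le q(\alpha_1)$, since either $\alpha_1'=\alpha_1$ or $q(\alpha_1')=-\frac12$. By (9),

$$q(\alpha_2)-q(\alpha_1)\le F\big(P(\alpha_2')-P(\alpha_1')\big)\le F(Z).$$

*Case $Z>C/2$.* Let $r_1=\min\{\alpha_1-\frac\pi2,\frac\pi4\}$ and $r_2=\min\{A-\alpha_2,\frac\pi4\}$. Then $-q(\alpha_1)\le g(r_1)$ and $q(\alpha_2)\le g(r_2)$. Moreover $p(r_1)+p(r_2)\le C-Z<C/2$. Applying (9) to $-r_1$ and $r_2$ gives

$$q(\alpha_2)-q(\alpha_1)\le F\big(p(r_1)+p(r_2)\big)\le F(C-Z)=F(Z).\qquad\square$$

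**Lemma 9.4.** *If $\omega=\omega_k$ is the $k$-th frequency of the string of $x$, then*

$$Q(x)\le\frac C\omega\sum_i\frac{c_i\delta_i^2}{\ell_i}.$$

**Proof.** Let $y$ be the $k$-th eigenfunction, with $y(0)>0$, and let $\xi=cy'/\omega$. Both functions are continuous, and they satisfy $y'=\omega\xi/c$ and $\xi'=-\omega cy$. By uniqueness for this linear system, they have no common zero.

For $h>0$, let $\alpha(s,h)$ be the polar angle of the vector $(\xi(s),hy(s))$, chosen continuously with $\alpha(0,h)=\pi/2$. Differentiation gives

$$\frac{\partial\alpha}{\partial s}=\omega\,\frac{h(\xi^2/c+cy^2)}{\xi^2+h^2y^2}>0,\qquad h\frac{\partial\alpha}{\partial h}=\frac{h\xi y}{\xi^2+h^2y^2}=\sin\alpha\cos\alpha, \tag{10}$$

where the first formula holds away from the points $s_i$. The angle is a multiple of $\pi$ exactly at the $k-1$ zeros of $y$, and $\xi(\ell)=0$. So for every $h$ it increases from $\pi/2$ to $A$ along the string.

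For a run $J=\{i,\dots,j\}$, define

$$Z_J(h)=P(\alpha(s_j,h))-P(\alpha(s_{i-1},h))>0 .$$

We use three properties of these numbers.

(a) For fixed $h$, $Z_J(h)$ is additive when $J$ is split into smaller runs.

(b) $Z_{\{i\}}(c_i)\ge\omega\ell_i$. Indeed, $P'\ge1$, and (10) gives $\partial\alpha/\partial s=\omega$ wherever $c(s)=h$.

(c) $\frac d{dh}\big(h/Z_J(h)\big)\ge1/C$. Indeed, (10) and Lemma 9.3 give

$$hZ_J'(h)=q(\alpha(s_j,h))-q(\alpha(s_{i-1},h))\le Z_J-Z_J^2/C,$$

and the derivative in question equals $(Z_J-hZ_J')/Z_J^2$.

Let $\gamma_1<\dots<\gamma_M$ be the distinct values of the $c_i$, and let $\gamma_0=0$. Let $\mathcal R_m$ be the family of maximal runs in $\{i:c_i\ge\gamma_m\}$, with $\mathcal R_{M+1}=\emptyset$. Then $\mathcal R(h)=\mathcal R_m$ for $\gamma_{m-1}<h<\gamma_m$. Put

$$\Phi_m(h)=\sum_{J\in\mathcal R_m}\frac{h\,\delta(J)^2}{Z_J(h)}\quad\text{for }h>0,\qquad\Phi_1(0)=0 .$$

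By (c),

$$\frac{\gamma_m-\gamma_{m-1}}C\sum_{J\in\mathcal R_m}\delta(J)^2\le\Phi_m(\gamma_m)-\Phi_m(\gamma_{m-1}).$$

For $m=1$ this follows by integrating from $h>0$, using $\Phi_1(h)\ge0$, and letting $h\to0$. We sum over $m$, use (4), and regroup the terms:

$$\frac{Q(x)}C\le\sum_{m=1}^M\big(\Phi_m(\gamma_m)-\Phi_{m+1}(\gamma_m)\big). \tag{11}$$

Each run in $\mathcal R_m$ is a disjoint union of runs in $\mathcal R_{m+1}$ and of singletons $\{i\}$ with $c_i=\gamma_m$. We apply the Cauchy–Schwarz inequality $(\sum a_j)^2/\sum b_j\le\sum a_j^2/b_j$ to this decomposition. By (a) and (b),

$$\Phi_m(\gamma_m)\le\Phi_{m+1}(\gamma_m)+\sum_{i:\,c_i=\gamma_m}\frac{c_i\delta_i^2}{\omega\ell_i}.$$

Substituting this into (11) proves the lemma. $\square$

**Proof of Theorem 6.1.** We apply (3), then Lemma 9.4 with (5), and finally Lemma 9.2:

$$\phi_x(G,H)\cdot x^TL_Hx\ \le\ Q(x)\ \le\ \frac{C_k}{\omega_k}\,x^TL_Gx\ \le\ \frac{C_k}{\theta_k}\,x^TL_Gx .$$

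The approximation ratio follows from $\lambda(G,H)\le\phi(G,H)$. $\square$

## 10 Additional Proofs

### 10.1 Proof of Theorem 6.2

We build a nearly extremal string and then discretize it. Let $a=\tan\beta$ and $b=\cot\beta$. Then $ab=1$, $a\le b$ and $C=2(a+b)$. By (6),

$$B:=\pi(k-1)-2k\beta=C-2ka=2b-2(k-1)a. \tag{12}$$

**The string.** Fix $T>0$. We define a continuous weight $c$ together with a function $z\ge0$. The string consists of $k$ floors alternating with $k-1$ peaks, with a tail attached at each end.

- On a *floor*, $c=z=1$. The two outer floors have length $\pi/2-2\beta$ and the others have length $\pi-2\beta$. Their total length is $B$.
- A *peak* consists of two ramps of length $T$, with a flat top of length $2\beta$ between them. On a ramp, at distance $r$ from the adjacent floor, $c=e^{(a+b)r}$ and $z=e^{-br}$. On the top, $c=e^{(a+b)T}$ and $z=(a/\beta)e^{-bT}$.
- A *tail* consists of a ramp of length $T$ next to the floor and a flat end of length $\beta$. On the ramp, at distance $r$ from the floor, $c=e^{-(a+b)r}$ and $z=e^{ar}$. On the flat end, $c=e^{-(a+b)T}$ and $z=0$.

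**Its frequency.** Let $y$ solve $(cy')'=-cy$ with $y(0)=1$ and $y'(0)=0$. The polar angle $\alpha$ of $(y',y)$ starts at $\pi/2$ and satisfies

$$\alpha'=1+\frac{c'}c\sin\alpha\cos\alpha .$$

On the flat parts $\alpha'=1$. On the ramps $c'/c=\pm1/(\sin\beta\cos\beta)$. So, modulo $\pi$, the angles $\pi/2+\beta$ and $-\beta$ are stationary on ascending ramps. The angles $\beta$ and $\pi/2-\beta$ are stationary on descending ramps.

Reading from left to right, the angle equals $\pi/2+\beta$ on the first ramp. It equals $j\pi-\beta$ and $j\pi+\beta$ on the two ramps of the $j$-th peak. It equals $A-\beta$ on the last ramp, and it ends at $A$. Thus $y$ is an eigenfunction with exactly $k-1$ zeros, and $\omega_k=1$.

**The two quadratic forms.** Let

$$\mathcal E=\int cz^2,\qquad \mathcal Q=\iint z(s)z(s')\min_{[s,s']}c\ ds\,ds'=\int_0^\infty\sum_J\Big(\int_Jz\Big)^2dh .$$

Here $[s,s']$ is the interval between the two points, and $J$ ranges over the components of $\{c>h\}$. Put

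$$W=\int_0^Te^{(a-b)r}dr,\qquad\eta=e^{(a-b)T}.$$

Then $(b-a)W=1-\eta$ and $\eta\le W/T$. Each of the $2k$ ramps contributes $W$ to $\mathcal E$, so

$$\mathcal E=B+2kW+\frac{2(k-1)a^2}\beta\,\eta .$$

Let $0<r<T$. At level $h=e^{(a+b)r}$ there are $k-1$ components, each with $\int_Jz=2ae^{-br}$. At level $h=e^{-(a+b)r}$ there is one component. By (12) it has

$$\int_Jz=B+2(k-1)a+2b(e^{ar}-1)=2be^{ar}.$$

Integrating over these levels and using (12) again, we get

$$\mathcal Q\ge4(a+b)\big((k-1)a^2+b^2\big)W=C\big(B(b-a)+2k\big)W=C\,(B+2kW-B\eta).$$

Since $\eta/W\le1/T$, we can fix $T$ so large that $\mathcal Q/\mathcal E>C'$.

**The graphs.** Divide the string into $N$ cells of length $\varepsilon=\ell/N$, and let $N\to\infty$. Let $G$ be the path on $\{0,\dots,N\}$ in which the weight $c_i$ of edge $i$ is the minimum of $c$ on cell $i$. Let $x_j=\int_0^{j\varepsilon}z$ and $\delta_i=x_i-x_{i-1}$.

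For $i<j$, let the weight of $ij$ in $H$ be the measure of the set of $h>0$ for which $\{i+1,\dots,j\}$ is a maximal run in $\{r:c_r>h\}$. The edges of $H$ that span edge $r$ of the path have total weight exactly $c_r$. Every edge of $H$ cut by a set $S$ spans a path edge cut by $S$. So $cut_H(S)\le cut_G(S)$, with equality for initial segments, and $\phi(G,H)=1$.

By construction, $x^TL_Hx$ equals the integral in (4), and hence the double sum in (3). The weight $c$ is continuous, and $z$ is bounded and piecewise continuous. Therefore

$$x^TL_Hx\to\mathcal Q,\qquad x^TL_Gx/\varepsilon\to\mathcal E .$$

It remains to bound $\lambda_k$ from below. Let $\tilde f$ be the piecewise linear interpolant of a vector $f$. On cell $i$ we have $c_i\le c\le(1+o(1))c_i$, uniformly in $i$. So

$$\int c\tilde f'^2\le\frac{1+o(1)}\varepsilon f^TL_Gf,\qquad\int c\tilde f^2\ge\varepsilon\Big(\frac12f^TDf-\frac16f^TL_Gf\Big).$$

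We apply the min-max principle to the span of the interpolants of the first $k$ eigenvectors of $G$. This gives

$$1=\omega_k^2\le\frac{(1+o(1))\lambda_k}{\varepsilon^2(\frac12-\frac16\lambda_k)},$$

and so $\sqrt{2\lambda_k}\ge(1-o(1))\varepsilon$. Altogether,

$$\frac{\sqrt{2\lambda_k}\,\phi(G,H)}{\lambda(G,H)}\ge(1-o(1))\frac{\mathcal Q}{\mathcal E},$$

which exceeds $C'$ for large $N$. $\square$

### 10.2 Proof of Proposition 6.3

Let $f$ be an eigenvector for $\lambda_2$, with $f^Td=0$ and $f^TDf=vol(V)$. Let $X=f_v$, where $v$ is drawn with probability $d_v/vol(V)$. Then $\mathbb EX=0$ and $\mathbb EX^2=1$. Put

$$\mu(t)=\Pr[X\le t],\qquad\psi(t)=\mathbb E|t-X|,\qquad m=\mathbb E\,\psi(X)^2>0 .$$

The function $\psi$ is convex, with right derivative $\psi'=2\mu-1$. Fix $R>\max_v|f_v|$. Then $\psi(\pm R)=R$ and $\int_{-R}^R\psi=R^2+1$. Integration by parts gives

$$2m=\int_{-R}^R\psi^2\,d\psi'=2R^2-2\int_{-R}^R\psi\,\psi'^2dt .$$

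Therefore

$$4\int_{-R}^R\psi\,\mu(1-\mu)\,dt=\int_{-R}^R\psi\,(1-\psi'^2)\,dt=1+m\ge2\sqrt m .$$

The set $U_t=\{v:f_v\le t\}$ has $cut_K(U_t)=vol(V)\mu(t)(1-\mu(t))$. Using the convexity of $\psi$ and then Cauchy–Schwarz, we obtain

$$\begin{aligned}
\tfrac12\phi(G,K)\,vol(V)\sqrt m&\le\int_{-R}^R\psi(t)\,cut_G(U_t)\,dt=\sum_{uv\in E_G}w_{uv}\Big|\int_{f_u}^{f_v}\psi\Big|\\
&\le\sum_{uv\in E_G}w_{uv}|f_u-f_v|\,\frac{\psi(f_u)+\psi(f_v)}2\\
&\le\sqrt{\lambda_2\,vol(V)}\cdot\sqrt{m\,vol(V)/2}.
\end{aligned}$$

Hence $\phi(G,K)\le\sqrt{2\lambda_2}$. $\square$
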